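# The Round Complexity of Learning in Networks: $\sqrt t$ Rounds for Independent Signals, $t^{2/3}$ in General

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how often a network of agents must communicate in order to learn an unknown state with a prescribed accuracy. Every agent must meet the accuracy requirement at all times, and the communication budget must hold on every sample path. With conditionally independent signals, $O(\sqrt t)$ rounds by time $t$ bring the error probability within a factor $1+\eta$ of what unlimited communication achieves. Conversely, any bounded factor requires $\Omega(\sqrt t)$ rounds. With correlated signals there is a dichotomy: the answer remains $\Theta(\sqrt t)$ if the log-likelihood ratios of the hardest pairs of hypotheses are sums of local terms, and is $\Theta(t^{2/3})$ otherwise. Time-triggered protocols need $\Theta(t)$ rounds. These are special cases of a trade-off that we characterize up to constants, from a constant-factor loss to a small loss in the error exponent. The lower bounds cover all event-triggered, randomized protocols with messages of any size. For a single symmetric source, we also find the exact optimal error exponent under a budget of $\log_a t$ rounds.

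## I. Introduction

In distributed hypothesis testing, agents on a graph observe private signals and exchange messages to identify the state that generates them [2], [3]. Mitra, Richards and Sundaram [1] showed that beliefs on false hypotheses can decay exponentially even when the gaps between communication rounds grow geometrically. They asked how sparsity of communication trades off against speed of learning, and proposed event-triggered rules as a next step. Such rules were developed in [4], [5]. One rule in [5] falls silent almost surely, after a time that depends on the sample path.

These works analyze particular rules through the almost-sure behavior of beliefs. The decay rate of beliefs cannot support a fundamental limit, because post-processing makes it arbitrarily large [5], [6]. The error probability does not have this defect. Huang and Wang [7] showed that a network can attain the centralized error probability up to a constant factor. Carpentiero et al. [8] found the best factor that any decentralized strategy can attain. Both results allow communication at every time-step.

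This leaves three questions. (i) How many rounds does such accuracy require? (ii) How much does event-triggering save when the budget is a hard one, as it is for the schedule in [1]? (iii) Does correlation between agents, which the model of [1] permits, change the answer? Our **contributions** are as follows.

We give a learning rule, and a converse over all protocols, that agree up to constants on every strongly-connected graph. The answer depends on one property of the model, which we call *separability*. Models with conditionally independent signals are separable. The table lists the order of the number of rounds needed by time $t$.

| Loss relative to a fusion center | Time-triggered | Any protocol, non-separable model | Any protocol, separable model |
|---|---|---|---|
| constant factor | $t$ | $t^{2/3}$ | $t^{1/2}$ |
| factor $\exp(t^\alpha)$, $0<\alpha<1$ | $t^{1-\alpha}$ | $t^{\min\{1-\alpha,\,2/3\}}$ | $t^{(1-\alpha)/2}$ |
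| small $\epsilon$ in the exponent | $\epsilon^{-1}\log t$ | $\epsilon^{-1}\log t$ | $\epsilon^{-1/2}\log t$ |

For a single symmetric source we solve the problem exactly. The optimal rule spaces its transmissions geometrically in the accumulated evidence, rather than in time.

Several ingredients come from earlier work. Triggering on local log-likelihood increments is level-triggered sampling [9]. Dividing a global threshold among agents is standard in distributed monitoring [10], and our wake-up procedure follows [5]. Liu, Radunović and Vojnović [11] obtained square-root laws for the *expected* cost of tracking a random walk to a given relative accuracy. Our problem differs in that the budget is worst-case and the error is governed by exponentially rare paths. One step of our converse adapts the blowing-up argument of Shalaby and Papamarcou [12].

## II. Model and Problem Formulation

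**Network Model:** The agents $\mathcal V=\{1,\dots,n\}$, $n\ge2$, are the vertices of a strongly-connected directed graph of diameter $d$.

**Observation Model:** The state lies in a set $\Theta$ of $m\ge2$ hypotheses. At each time-step $t\ge1$, agent $i$ observes a signal $s_{i,t}$ from a finite set $\mathcal S_i$. Under $\theta$, the profiles $s_t=(s_{1,t},\dots,s_{n,t})$ are i.i.d. with law $P_\theta$ on $\mathcal S=\prod_i\mathcal S_i$. The laws $P_\theta$ are distinct and strictly positive, and need not be product laws. Since we seek fundamental limits, protocols may depend on the graph and on these joint laws. In [1], each agent knows only its marginals.

**Communication Model:** In each time-step, an agent observes its signal, may send arbitrary messages to its out-neighbors, receives the messages of that step, and outputs an estimate $\hat\theta_{i,t}$. Its actions may depend on everything it has seen, including silence, and on a shared random seed. A *round* is a time-step in which some message is sent. We write $N(t)$ for the maximum number of rounds in $[1,t]$ over all signals and seeds. A protocol is *time-triggered* if its set of rounds is deterministic.

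The error probability of agent $i$ is
$$e_{i,t}=\frac1m\sum_{\theta}P_\theta(\hat\theta_{i,t}\ne\theta).$$
Let $e^\star_t$ be the Bayes error of a fusion center that sees all signals up to time $t$. Let $e^\circ_{i,t}\ge e^\star_t$ be the Bayes error given all signals that can reach agent $i$ by time $t$. This is the optimum under unlimited communication, as in [8].

**Definition 1 (Accuracy).** A protocol is *$\Delta$-accurate from time $t_1\geq 1$* if $e_{i,t}\le e^{\Delta(t)}e^\star_t$ for all $i\in\mathcal V$ and all $t\ge t_1$.

Our **objective** is to find the smallest $N(t)$ compatible with a given tolerance $\Delta$.

Fix an order on $\Theta$. When discussing a pair of hypotheses, we call the earlier one $0$ and the later one $1$, and write
$$L=\log\frac{P_1}{P_0},\qquad W_t=\sum_{v=1}^tL(s_v),$$
$$\psi(\lambda)=-\log\sum_{s}P_0(s)^{1-\lambda}P_1(s)^\lambda,\qquad Q_\lambda=e^{\psi(\lambda)}P_0^{1-\lambda}P_1^\lambda .$$
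The Chernoff information of the pair is $\max_{\lambda\in[0,1]}\psi(\lambda)$. Let $E^\star$ be its minimum over all pairs. We call a pair *critical* if it attains this minimum.

For a critical pair, let $\lambda\in(0,1)$ be the maximizer, and set $Q=Q_\lambda$ and $\kappa=\min\{\lambda,1-\lambda\}$. We also write $Q$ for the corresponding i.i.d. law. Then $\mathbb E_QL=0$, and on the first $t$ profiles
$$\frac{dP_0}{dQ}=e^{-E^\star t-\lambda W_t},\qquad \frac{dP_1}{dQ}=e^{-E^\star t+(1-\lambda)W_t}.\tag{1}$$

**Definition 2 (Separability).** A pair is *separable* if $L(s)=\sum_iL_i(s_i)$ for some functions $L_i$. The model is separable if all its critical pairs are.

For a separable critical pair, we normalize so that $\mathbb E_QL_i=0$, and set $Z_{i,t}=\sum_{v\le t}L_i(s_{i,v})$. Let $B\ge1$ bound all the functions $|L|$ and $|L_i|$.

## III. A Learning Rule with a Hard Communication Budget

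The rule takes as input a nondecreasing tolerance $\Delta$, and uses a constant $A$ that is fixed in Lemma 2. It handles the pairs of hypotheses separately and in parallel.

- **Synchronization:** Let $\ell=2d$, and call the positive multiples of $\ell$ *checkpoints*. Any agent can start a synchronization at a checkpoint $u$. A flag is flooded for $d$ steps, and the signals observed up to time $u$ are then flooded for $d$ more. This uses at most $\ell$ rounds, and every agent knows $W_u$ by the next checkpoint.

- **Non-critical pairs:** Synchronize at the times $\ell\lceil(1+\delta)^j\rceil$, $j\ge0$. Here $\delta>0$ is so small that the Chernoff information of the pair exceeds $(1+\delta)E^\star$.

- **Critical pairs:** Divide time into epochs $[T,2T)$, with $T=\ell2^j$, $j\geq0$, and synchronize at the start of each. The *scales* of epoch $T$ are $r_T,2r_T,4r_T,\dots$, where $r_T=\Delta(T)/2$, ending with the first one that is at least $8nBT$. Scale $r$ receives
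$$k_T(r)=\begin{cases}\lceil A\sqrt{T/r}\,\rceil&\text{for a separable pair},\\ \lceil A\min\{\sqrt{Tr},\,T/r\}\rceil&\text{otherwise}\end{cases}\tag{2}$$
tokens. At a synchronization $u\in[T,2T)$, spend one token of the smallest scale $r\ge|W_u|$ that still has one. Define the *size* of an interval $[u,v]$ by
$$z(u,v)=\begin{cases}4n\max_i|Z_{i,v}-Z_{i,u}|&\text{for a separable pair},\\ 4B(v-u)&\text{otherwise}.\end{cases}\tag{3}$$
Synchronize again at the first checkpoint $v>u$ with $z(u,v)\ge r$ or $v=2T$.

- **Estimates:** At time $t$, let $u$ be the pair's last synchronization with $u\le t-\ell$. The *verdict* for the pair is $1$ if $W_u>0$, and $0$ otherwise. For a critical pair, we say that the scale chosen at $u$ is *in force* at time $t$. Each agent outputs the hypothesis that wins all its verdicts. If there is none, or if $t<2\ell$, the output is arbitrary.

Each agent can check its part of (3) locally. A token is always available, because the top scale exceeds $|W_u|$ and, once chosen, lasts until the epoch ends.

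The tokens enforce the budget on every sample path. A path that lingers near the decision boundary uses up the fine scales and is then tracked more coarsely. We will show that such paths are rare enough to pay for the extra errors.

## IV. Main Result and Discussion

Define
$$\Phi(t)=\sum_{u=1}^t\frac1{\sqrt{u\,\Delta(u)}}\ \ \text{for a separable model},\qquad \Phi(t)=\sum_{u=1}^t\frac1{\Delta(u)+u^{1/3}}\ \ \text{otherwise}.$$

**Theorem 1.** *There are positive constants $\Delta_0,\epsilon_0,c,C$, depending only on the model and the graph, such that the following hold for every nondecreasing $\Delta$ with $\Delta_0\le\Delta(t)\le\Delta_0+\epsilon_0t$.*

- ***(Achievability):*** *The rule of Section III is $\Delta$-accurate from time $1$, and $N(t)\le C\Phi(t)$ for all $t$.*
- ***(Converse):*** *Every protocol that is $\Delta$-accurate from time $t_1$ has $N(t)\ge c\Phi(t)-Ct_1$ for all $t$.*
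- ***(Time-triggered protocols):*** *Within the time-triggered class, the same upper and lower bounds hold with $\sum_{u\le t}1/\Delta(u)$ in place of $\Phi(t)$.*

The two ends of the range of $\Delta$ give the following corollaries.

**Corollary 1.** *Let $\gamma=1/2$ for a separable model, and $\gamma=2/3$ otherwise. For every $\eta>0$, some protocol with $N(t)=O(t^\gamma)$ satisfies*
$$e_{i,t}\le(1+\eta)\,e^\circ_{i,t}\quad\text{for all }i\text{ and }t.$$
*Every protocol with $\sup_{i,t}e_{i,t}/e^\circ_{i,t}<\infty$ has $N(t)=\Omega(t^\gamma)$, and has $N(t)=\Omega(t)$ if it is time-triggered.*

Define the *error exponent* of a protocol as $\liminf_{t}-\frac1t\log\max_ie_{i,t}$.

**Corollary 2.** *Let $\nu(\epsilon)$ be the infimum of $\limsup_tN(t)/\log t$ over protocols with error exponent at least $E^\star-\epsilon$. As $\epsilon\to0$, we have $\nu(\epsilon)=\Theta(\epsilon^{-1/2})$ for separable models, and $\nu(\epsilon)=\Theta(\epsilon^{-1})$ otherwise. Over time-triggered protocols, the infimum is $\Theta(\epsilon^{-1})$ for every model.*

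**Implications of Theorem 1:** For a separable model, event-triggering reduces the number of rounds per doubling of time from $T/\Delta$ to $\sqrt{T/\Delta}$. Randomization, long messages and coding through silence can improve this only by a constant factor. In a non-separable model, part of the evidence lies in the interaction between signals, which no agent can monitor alone. The best one can do, up to constants, is to fix each synchronization time at the preceding one.

**Implications of the Corollaries:** The accuracy of unlimited communication can be approached while communicating in a vanishing fraction of the time-steps. Near the centralized exponent, the logarithmic number of rounds used in [1] is of the right order in $t$. For independent signals, however, any fixed schedule is wasteful by a factor of order $\epsilon^{-1/2}$.

## V. Proof of the Main Result

Throughout, $c$ and $C$ denote positive constants that may change from line to line. In Lemmas 1–4 they do not depend on $\Delta$ or $\Delta_0$. We work with a critical pair, and probabilities are under $Q$ unless stated otherwise. The first lemma is standard; compare [13].

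**Lemma 1.** *There is $r_0\ge1$ such that, for all $t\ge1$:*

*(i) $Q(|y+W_t|\le r)\le Cr/\sqrt t$ for all $y\in\mathbb R$ and $r\ge1$;*

*(ii) $Q(|y+W_t|\le r)\ge c\min\{1,r/\sqrt t\}$ for $r\ge r_0$ and $|y|\le r$;*

*(iii) $\mathbb E_Qe^{-\kappa|W_t|}\le C/\sqrt t$, and $c\le e^\star_t\,e^{E^\star t}\sqrt t\le C$.*

*Proof.* The walk $W$ has bounded, centered, non-degenerate increments. The Berry–Esseen theorem gives (i).

In (ii), the allowed range of $W_t$ contains $[0,r]$ or $[-r,0]$. Berry–Esseen gives the claim when $t$ and $r$ both exceed a constant. For the finitely many remaining $t$, take $r_0\ge Bt$, and require all increments to have the appropriate sign.

The first part of (iii) follows by summing (i) over unit intervals. Next, $me_t^\star$ lies between the maximum and the sum, over pairs, of $\sum\min\{P_0^{\otimes t},P_1^{\otimes t}\}$. For a critical pair, (1) places this quantity between $e^{-E^\star t-r_0}Q(|W_t|\le r_0)$ and $e^{-E^\star t}\mathbb E_Qe^{-\kappa|W_t|}$. For other pairs it is exponentially smaller, by Chernoff's bound. ∎

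Take $\Delta_0\ge80\ell B$, so that every scale is at least $40\ell B$. Suppose scale $r$ is chosen at time $u$, that $v\ge u$, and that the pair has no synchronization in $(u,v-\ell]$. Since $|W_{u'}-W_u|\le z(u,u')/4$ for all $u'\ge u$, we have
$$|W_v-W_u|\le r/4+2\ell B\le0.3\,r.\tag{4}$$

**Lemma 2.** *If $A$ is large enough, the following holds for every epoch $T$, every scale $\rho$ of that epoch, and every $t\in[T,4T]$. Let $\mathcal X$ be the event that some synchronization $u\le t$ of the epoch finds scale $\rho$ without tokens. Then*
$$Q(\mathcal X,\ |W_t|\le\rho)\le C\rho\,e^{-2\rho}/\sqrt t .$$

*Proof.* Write $k=k_T(\rho)$. On $\mathcal X$, there are $k$ non-overlapping intervals in $[0,t]$ of size at least $\rho$. By (4), $|W|\le2\rho$ throughout each of them.

*Step 1: removing the condition on $W_t$.* Cut time at $\lfloor t/2\rfloor$. Size is subadditive, so an interval that is cut has a piece of size at least $\rho/2$. Hence one half contains at least $k/2$ intervals of size at least $\rho/2$.

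Let $\mathcal B$ be the event that $[0,4T]$ contains at least $k/2$ non-overlapping intervals of size at least $\rho/2$ on which $|W|\le3\rho$. On $\mathcal X\cap\{|W_t|\le\rho\}$, such intervals occur either in the first half of the walk, or in the reversed second half $v\mapsto W_t-W_{t-v}$. Each alternative has probability at most $Q(\mathcal B)$ and depends on only one half of the signals. Applying Lemma 1(i) to the other half gives
$$Q(\mathcal X,\ |W_t|\le\rho)\le C\,Q(\mathcal B)\,\rho/\sqrt t.$$
It remains to prove $Q(\mathcal B)\le2e^{-2\rho}$.

*Step 2: time spent near zero.* Call $v$ a *visit* if $|W_v|\le3\rho$, and let $V$ count the visits in $[0,4T)$. We claim that, for a constant $C_1\geq4$,
$$Q(V>V_*)\le e^{-2\rho},\qquad V_*=C_1\min\{T,\ \rho\sqrt{T\rho}\}.\tag{5}$$
This is trivial if $\rho^3\ge T$. Otherwise put $H=\lceil T/\rho\rceil$. By Lemma 1(i) and Markov's inequality, there is an integer $J\le C\rho\sqrt H$ such that, after any stopping time, $J$ further visits occur within $H$ steps with conditional probability at most $1/16$.

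Let $G=8\lceil\rho\rceil$. If $V>GJ$, then $G$ successive groups of $J$ visits are completed by time $4T$. At most $4T/H\le G/2$ of these groups take more than $H$ steps. The probability of this is at most $2^G16^{-G/2}\le e^{-2\rho}$. Since $GJ\le C\rho\sqrt{T\rho}$, (5) follows.

*Step 3: counting intervals.* For a non-separable pair, $\mathcal B$ implies $V\ge k\rho/(16B)$. By (2), this exceeds $V_*$ when $A>16BC_1$, and we are done.

For a separable pair, keep only the profiles that immediately follow a visit. By optional skipping they are i.i.d. with law $Q$. Let $Z'$ be the vector walk built from them. Mark the successive times at which $Z'$ has moved at least $\rho/(16n)$, in maximum norm, since the last mark. The gaps between marks are i.i.d. By Hoeffding's maximal inequality, a gap is at most $g$ with probability at most $2ne^{-c\rho^2/g}$.

Each interval in $\mathcal B$ is a run of consecutive steps of $Z'$ with displacement at least $\rho/(8n)$, so it contains a mark. Put $k'=\lceil k/2\rceil$ and $x=\rho^2k'/V_*$. On $\mathcal B\cap\{V\le V_*\}$, the first $k'$ gaps sum to at most $V_*$, so at least half of them are at most $2V_*/k'$. By (2) and (5),
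$$x\ge\frac{A}{2C_1},\qquad k'x\ge\frac{A^2\rho}{4C_1}.$$
Therefore, for large $A$,
$$Q(\mathcal B,\ V\le V_*)\le2^{k'}(2ne^{-cx})^{k'/2}\le e^{-ck'x/4}\le e^{-2\rho}.\qquad∎$$

The next two lemmas concern an arbitrary protocol. Fix a critical pair, chosen to be non-separable if the model is. Fix an agent $i$ such that $L$ is not a function of $s_i$ alone. Such an agent exists because $n\ge2$ and $L$ is not constant. Let $\mathcal F_u$ be generated by the seed and the first $u$ profiles.

For an integer $r\ge1$, define the event
$$\mathcal M_t=\{\hat\theta_{i,t}=0,\ W_t\ge r\}\cup\{\hat\theta_{i,t}\ne0,\ W_t\le-r\}.$$
By (1), $me_{i,t}\ge e^{-E^\star t+\kappa r}Q(\mathcal M_t)$. By Lemma 1(iii), accuracy at time $t$ therefore implies
$$Q(\mathcal M_t)\le Ce^{\Delta(t)-\kappa r}/\sqrt t.\tag{6}$$

We call a window $(u,u+h]$:

- *active* if it contains a round;
- *faulty* if $\mathcal M_t$ occurs for some $t$ in it, or if $Q(\mathcal M_{u+h}\mid\mathcal F_u)\ge e^{-\kappa r/2}$;
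- *costly* if it is active or faulty, and in addition $|W_u|\le r$ and $|W_{u+h}|\le r$.

**Lemma 3.** *There are integers $M$ and $r_1\geq r_0$ such that, for $r\ge r_1$, the following hold on $\{|W_u|\le r\}$.*

*(i) Let $h$ be even, with $Mr\le h\le r^2/(10B^2)$. With probability at least $e^{-Cr^2/h}$ given $\mathcal F_u$, we have $|W_{u+h}|\le r$, and either $(u,u+h/2]$ contains a round or $\mathcal M_{u+h/2}$ occurs. In particular, $(u,u+h]$ is then costly.*

*(ii) If the pair is non-separable and $h=Mr$, then $(u,u+h]$ is costly with probability at least $1/6$ given $\mathcal F_u$.*

*Proof.* Condition on $\mathcal F_u$. Let $f$ be $L$ minus its orthogonal projection in $L^2(Q)$ onto a subspace. For (i), use the functions of $s_i$. For (ii), use the functions of the form $\sum_jg_j(s_j)$. In both cases $\mathbb E_Qf=0$, and $\sigma^2:=\mathbb E_Qf^2=\mathbb E_QfL>0$.

Take $M$ so large that $Q^{[v]}=(1+vf/\sigma^2)Q$ is a probability law for $|v|\le8/M$. Under $Q^{[v]}$, the increment $L$ has mean $v$ and variance at most $B^2$. The marginal of agent $i$ is the same as under $Q$. In case (ii), this is true of every agent. If $R=Q^{[v_1]}\times\dots\times Q^{[v_h]}$, the Cauchy–Schwarz inequality gives, for every event $\mathcal E$,
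$$Q(\mathcal E)\ge R(\mathcal E)^2\exp\Big(-\sum_jv_j^2/\sigma^2\Big).\tag{7}$$

(i) Put $g=h/2$. Consider the estimate that agent $i$ would output at time $u+g$ if it received nothing in $(u,u+g]$. This is a function of its own new signals. If it equals $0$ with probability at least $1/2$, let $U$ be that event and put $\xi=1$. Otherwise let $U$ be the complement and put $\xi=-1$.

Use $v=3\xi r/g$ for the first $g$ steps, and $v=-(3\xi r+W_u)/g$ for the last $g$. Then $R(U)\ge1/2$. Under $R$, the mean of $\xi W_{u+g}$ is at least $2r$, and the mean of $W_{u+h}$ is zero. By Chebyshev's inequality, the event
$$\mathcal E=U\cap\{\xi W_{u+g}\ge r\}\cap\{|W_{u+h}|\le r\}$$
has $R(\mathcal E)\ge\frac12-\frac1{20}-\frac1{10}>\frac13$. By (7),
$$Q(\mathcal E)\ge\tfrac19e^{-50r^2/(\sigma^2h)}\ge e^{-Cr^2/h},$$
where we used $r^2/h\ge10$. On $\mathcal E$, silence in $(u,u+g]$ implies $\mathcal M_{u+g}$.

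(ii) For large $r$, the central limit theorem gives $Q(|W_{u+h}|\le r)\ge1/3$, since $\sqrt h=o(r)$. The claim follows if the window is active with probability at least $5/6$. Otherwise we show that $Q(\mathcal M_{u+h})\ge e^{-\kappa r/2}$. The window is then surely faulty, and the claim again follows.

The window is inactive exactly when each agent, hearing nothing, sends nothing. This is a product of conditions on the individual agents' signal sequences. Split the condition for agent $i$ according to whether its estimate at time $u+h$ is $0$. We obtain a product set $U=\prod_jU_j$ with $Q(U)\ge1/12$, and a sign $\xi$, such that
$$U\cap\{\xi W_{u+h}\ge r\}\subseteq\mathcal M_{u+h}.$$

Use $v=4\xi/M$ at all $h$ steps. For large $r$, Chebyshev's inequality gives $R(\xi W_{u+h}\ge2r)\ge3/4$. The marginals are unchanged, so $R(U_j)\ge1/12$ for each $j$. By McDiarmid's inequality, the sequence of agent $j$ is within Hamming distance $C\sqrt h$ of $U_j$, except with $R$-probability $1/(4n)$. The intersection $\mathcal E$ of these $n+1$ events has $R(\mathcal E)\ge1/2$. By (7),
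$$Q(\mathcal E)\ge\tfrac14e^{-16r/(M\sigma^2)}.$$

Map each point of $\mathcal E$ into $U$ by changing at most $q=\lceil nC\sqrt h\rceil$ profiles. For large $r$, this changes $W_{u+h}$ by at most $2Bq\le r$, so the image lies in $\mathcal M_{u+h}$. The map changes the probability of a point by a factor at most $C^q$, and each image has at most $(1+h|\mathcal S|)^q$ preimages. Hence
$$Q(\mathcal M_{u+h})\ge\exp\Big(-\frac{16r}{M\sigma^2}-C\sqrt h\log h\Big).$$
This is at least $e^{-\kappa r/2}$ once $M\ge64/(\kappa\sigma^2)$ and $r_1$ is large. ∎

We enlarge $r_1$, if necessary, so that $r_1\ge20B^2M$. Define
$$\big(\varphi(T,b),\ \beta(T)\big)=\begin{cases}\big(\sqrt{T/b},\ \Delta(T)\big)&\text{for a separable model},\\ \big(T/b,\ \Delta(T)+T^{1/3}\big)&\text{otherwise}.\end{cases}$$
The $u$-th summand of $\Phi$ is $\varphi(u,\beta(u))/u$, which is nonincreasing in $u$. Hence, for even $T$,
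$$\Phi(2T)-\Phi(T)\le\varphi(T,\beta(T))\le2\big(\Phi(T)-\Phi(T/2)\big).\tag{8}$$

**Lemma 4.** *There are constants $c_2,C_2>0$ such that, for every integer $K\ge r_1$, there is $\Gamma=\Gamma(K)\geq1$ with the following property. Let $b\ge1$ and $T\ge\Gamma b$ be integers, with $b^3\ge T$ in the non-separable case, and let $r=Kb$. Then there is a length $h$ such that, from any bounded stopping time $\tau$ with $|W_\tau|\le r$, the following event has conditional probability at least $e^{-C_2b}$: among the consecutive windows of length $h$ in $(\tau,\tau+T/2]$, at least $c_2\varphi(T,b)/K$ are costly.*

*Proof.* We begin with a general estimate. Suppose that $h\le r^2$, and that a window starting in $[-r,r]$ is costly with conditional probability at least a fixed positive constant. For $H\ge h$, put
$$\mu=\frac Hh\min\Big\{1,\frac r{\sqrt H}\Big\}\ge1.$$
Among the first $\lfloor H/h\rfloor$ windows, let $Y$ count those that start in $[-r,r]$, and let $X\le Y$ count the costly ones. Lemma 1(ii) gives $\mathbb EX\ge c\mu$. Lemma 1(i) gives $\mathbb EY\le C\mu$ from any starting point, so $\mathbb EX^2\le\mathbb EY^2\le C\mu^2$ by the Markov property. By the Paley–Zygmund inequality, $X\ge c\mu$ with probability at least $c$.

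At the end of the $\lceil c\mu\rceil$-th costly window, the walk is again in $[-r,r]$, so the argument can be restarted. Thus, for every integer $J\geq1$,
$$Q\big(\text{at least }cJ\mu\text{ costly windows within }JH\text{ steps}\mid\mathcal F_\tau\big)\ge e^{-CJ}.\tag{9}$$

*Separable case, $T/(2b)\ge r^2$.* Let $h$ be the largest even integer not exceeding $r^2/(10B^2)$. Lemma 3(i) gives the required constant probability. Apply (9) with $H=T/(2b)$ and $J=b$. Then $J\mu\ge c\sqrt{Tb}/r=c\sqrt{T/b}/K$.

*Separable case, $T/(2b)<r^2$.* Let $h$ be the largest even integer not exceeding $r\sqrt{T/b}/(20B^2)$. For large $\Gamma$, Lemma 3(i) applies, and there are $J=\lfloor T/(2h)\rfloor\ge c\sqrt{T/b}/K$ windows. All of them are costly with probability at least
$$e^{-CJr^2/h}\ge e^{-CTr^2/h^2}\ge e^{-Cb}.$$

*Non-separable case.* Let $h=Mr$, $H=\min\{r^2,T/2\}$ and $J=\lfloor T/(2H)\rfloor$. If $\Gamma\ge2MK$, then $H\ge h$. Moreover, $J\le\max\{1,T/r^2\}\le b$ and $J\mu\ge T/(4MKb)$. Lemma 3(ii) and (9) give the claim.

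In all three cases, the constants $c$ and $C$ are independent of $K$. ∎

### Proof of Theorem 1

**Accuracy of the rule.** Fix $t\ge2\ell$ and a critical pair. Let $u$ be the synchronization used at time $t$, with scale $r$. Its epoch $T$ is the one containing $t-\ell$, so $T\le t\le4T$. By (1), the two error probabilities of the verdict sum to
$$e^{-E^\star t}\,\mathbb E_Q\big[e^{-\lambda W_t}\mathbf 1\{W_u>0\}+e^{(1-\lambda)W_t}\mathbf 1\{W_u\le0\}\big].$$

If $W_u$ and $W_t$ give the same verdict, the integrand is at most $e^{-\kappa|W_t|}$. Otherwise (4) gives $|W_u|,|W_t|\le r/2$, and the integrand is at most $e^{r/2}$. In this second case, either $r=r_T$, or the scale $\rho=r/2$ was eligible at $u$ but had no tokens. By Lemmas 1 and 2, the expectation is at most
$$\frac C{\sqrt t}\Big(1+r_Te^{r_T/2}+\sum_{\rho\ge r_T}\rho e^{-\rho}\Big)\le\frac{Ce^{\Delta(t)/2}}{\sqrt t},\tag{10}$$
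where the sum is over scales.

A non-critical pair uses a synchronization $u\ge t/(1+\delta)-C$, so its error is $o(e^\star_t)$ by Chernoff's bound. An agent errs only if the true hypothesis loses a verdict. Thus $e_{i,t}\le Ce^{\Delta(t)/2}e^\star_t$, and enlarging $C$ covers $t<2\ell$. This $C$ does not depend on $\Delta_0$. Taking $\Delta_0\ge2\log C$ proves accuracy.

**Budget of the rule.** Apart from rounding, the token counts (2) sum over scales to at most $C\sqrt{T/\Delta(T)}$ for a separable pair. For a non-separable pair they sum to at most $C\min\{T^{2/3},T/\Delta(T)\}$. Rounding and the non-critical pairs add at most $C(1+\log^+(T/\Delta(T)))$ synchronizations per epoch. Since $1\le\Delta(T)\le CT$, each of these contributions is at most $C\varphi(T,\beta(T))$. Summing over the epochs $T\le t$ and using (8) gives $N(t)\le C\Phi(t)$.

**Converse.** Let $K$ be a large integer, fixed below, and let $\epsilon_0\le1/(4\Gamma)$. For each power of two $T$, let $b(T)$ be the least power of two that is at least $\beta(T)$. Then $T\ge\Gamma b(T)$ for all $T$ above a constant $T_0$.

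Among the powers of two in $[T_0,t]$, keep the largest one for each value of $b(T)$. This gives pairs $(T_j,b_j)$ in which both coordinates at least double with $j$. For fixed $b$, the quantity $\varphi(T,b)$ grows geometrically along powers of two. Hence (8) gives
$$\Phi(t)\le C+C\sum_j\varphi(T_j,b_j).\tag{11}$$

We now apply Lemma 4 in stages. Put $\tau_0=0$ and $k_j=\lceil c_2\varphi(T_j,b_j)/K\rceil$. Stage $j$ starts at $\tau_{j-1}$ and uses $T_j$, $b_j$, the radius $r=Kb_j$, and the corresponding length $h_j$. Let $G_j$ be the event in Lemma 4. On $G_j$, let $\tau_j$ be the end of the $k_j$-th costly window. Then $|W_{\tau_j}|\le Kb_j$, so the next stage can start. By induction, $\tau_j\le T_j$.

Define a probability law $R$ by the density
$$\frac{dR}{dQ}=\prod_j\frac{\mathbf 1_{G_j}}{Q(G_j\mid\mathcal F_{\tau_{j-1}})}.$$
Every stage succeeds under $R$. On $\mathcal F_{\tau_j}$, the density is at most $e^{C_2(b_1+\dots+b_j)}\le e^{2C_2b_j}$.

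Among the $k_j$ costly windows of stage $j$, let $F_j$ count those that are faulty and start at time $t_1$ or later. This count is $\mathcal F_{\tau_j}$-measurable. With $r=Kb_j$, it is at most
$$\sum_{t_1\le v\le T_j}\Big(\mathbf 1_{\mathcal M_v}+\mathbf 1\big\{v\ge h_j,\ Q(\mathcal M_v\mid\mathcal F_{v-h_j})\ge e^{-\kappa r/2}\big\}\Big).$$
Markov's inequality, (6), and the bound $\Delta(v)\le b_j$ give
$$\mathbb E_RF_j\le C\sqrt{T_j}\,\exp\big((2C_2+1-\kappa K/2)\,b_j\big).$$
The constants $C,C_2,c_2$ do not depend on $K$. We can therefore fix $K$ so that, for all $b_j\ge1$, the right side is at most $\frac{c_2}{2K}\sqrt{T_j/b_j}\le k_j/2$.

The windows are disjoint and lie in $[1,t]$, and at most $t_1$ of them start before $t_1$. A costly window that is not faulty contains a round. So the expected number of rounds under $R$ is at least $\frac12\sum_jk_j-t_1$. The maximum $N(t)$ is at least this large, and (11) completes the converse.

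**Time-triggered protocols.** For the upper bound, use the second size function in (3) for every critical pair, always with scale $r_T$ and with no tokens. The schedule is deterministic, and has at most $CT/\Delta(T)$ rounds in epoch $T$. The bound (10) still holds, without its last term.

For the lower bound, fix an even integer $M'\ge M$ with $C/M'\le\kappa/2$, where $C$ is the constant in Lemma 3(i). For a large constant $K'$, put $r=\lceil K'\Delta(v)\rceil$ and $h=M'r$. Decrease $\epsilon_0$ and increase $T_0$ so that $h\le v/4$ whenever $v\ge T_0$.

Suppose that $v\ge\max\{t_1,T_0\}$ and that $(v-h/2,v]$ contains no round. Lemmas 1(ii) and 3(i), with $u=v-h/2$, give $Q(\mathcal M_v)\ge ce^{-\kappa r/2}/\sqrt v$. This contradicts (6) when $K'$ is large. Hence every interval $(T/2,T]$ with $T\ge2\max\{t_1,T_0\}$ contains at least $cT/\Delta(T)$ rounds. Summing over powers of two gives the claim. ∎

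### Proof of the Corollaries

For Corollary 2, apply achievability with $\Delta(t)=\Delta_0+\epsilon t$. Apply the converse with $\Delta(t)=\Delta_0+2\epsilon t$ and $t_1$ large.

For the lower bounds in Corollary 1, note that $e^\circ_{i,t}\le e^{\Delta_0}e^\star_t$ by achievability. A protocol with bounded ratio is thus eventually accurate for $\Delta(t)=\min\{b,\Delta_0+\epsilon_0t\}$, with $b$ a large constant. The converse applies.

For the upper bound in Corollary 1, run the rule with a large constant tolerance $\Delta=2r_*$. The analysis above applies, with a budget constant that depends on $r_*$. We make one addition for each critical pair. If scale $r_*$ is in force at time $v-1$, all agents forward everything they know at step $v$, subject to a cap of $\lceil A'\sqrt T\rceil$ such steps in epoch $T$. This costs $O(\sqrt t)$ further rounds.

If the last $d$ steps were all forwarding steps, agent $i$ holds every signal that can reach it. It then uses the *ideal verdict*, given by the sign of the log-likelihood ratio of those signals. This ratio differs from $W_t$ by at most $\ell B$.

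Suppose the verdict used at a large time $t$ is not the ideal one. Let $r$ be the scale in force, chosen at time $u$. By (4), $|W_u|,|W_t|\le0.35r$. There are three cases.

1. If $r>r_*$, the event of Lemma 2 occurs with $\rho=r/2$.
2. Suppose $r=r_*$, but a scale $r'\ge2r_*$, chosen at $u'$, was in force at some time in $[t-d,t)$. Then $|W_{u'}|\le0.3r'+0.4r_*\le r'/2$. The event of Lemma 2 occurs with $\rho=r'/2$, in the epoch of $u'$.
3. Otherwise a cap was reached. Then $|W_t|\le r_*$, and at least $A'\sqrt t/2$ times $0<v<t$ satisfy $|W_v|\le2r_*$. By Markov's inequality and Lemma 1(i), this has probability at most
$$\frac{2}{A'\sqrt t}\sum_{0<v<t}\frac{Cr_*^2}{\sqrt{v(t-v)}}\le\frac{Cr_*^2}{A'\sqrt t}.$$

By (1), under either hypothesis of the pair, the verdict differs from the ideal one with probability at most
$$Ce^\star_t\Big(\sum_{\rho\ge r_*}\rho e^{-\rho}+\frac{r_*^2e^{r_*}}{A'}\Big).$$
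An error of agent $i$ requires an error of the ideal Bayes estimate, or such a discrepancy, or a wrong non-critical verdict. In the last two cases the pair contains the true hypothesis. Choosing first $r_*$ and then $A'$ large gives $e_{i,t}\le e^\circ_{i,t}+\eta e^\star_t$ for all large $t$. During the finitely many earlier steps, the agents forward everything and output the ideal Bayes estimate. ∎

## VI. Example

Consider two agents with binary signals. Each signal equals $1$ with probability $0.4$ under hypothesis $0$, and with probability $0.6$ under hypothesis $1$. Separability means $L(0,0)+L(1,1)=L(0,1)+L(1,0)$. Equivalently, the two signals have the same odds ratio under both hypotheses.

If the signals are independent, or have the same covariance under both hypotheses, then constant-factor accuracy costs $\Theta(\sqrt t)$ rounds. Now suppose they are independent under one hypothesis and have a nonzero covariance, however small, under the other. The cost becomes $\Theta(t^{2/3})$. The marginal likelihoods are identical in all these cases, so they do not determine the round complexity.

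## VII. The Exact Trade-Off for a Single Source

We now take the budget of [1], namely $\log_at$ rounds, and find the best exponent for every $a>1$ in a basic case. Let $m=2$. Suppose only agent $1$ receives signals, and it can transmit directly to every other agent. Suppose also that $\psi(\lambda)=\psi(1-\lambda)$ for all $\lambda$, as for a binary symmetric channel.

**Proposition 1.** *Among all protocols with $N(t)\le(1+o(1))\log_at$, the largest error exponent is*
$$\psi\Big(\frac1{1+a}\Big)=-\log\sum_sP_0(s)^{\frac a{1+a}}P_1(s)^{\frac1{1+a}}.$$
*It is attained by the following rule. All agents start with estimate $0$. Agent $1$ sends its $k$-th message at the first time, after the previous one, at which $(-1)^{k-1}W_t\ge a^k$. All agents switch their estimate at each message.*

The thresholds follow the geometric zigzag familiar from linear search [14].

*Proof.* **Achievability.** Since $|W_t|\le Bt$, the rule meets the budget. Put $\lambda=1/(1+a)$. Let phase $j$ be the period that ends with message $j$, and let $x_j$ be the change in $(-1)^{j-1}W$ during it. For a completed phase, $x_j=(1+a)a^{j-1}+O(1)$. For the phase $k$ in progress, the same expression is an upper bound.

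Let $R$ draw signals from $Q_{1-\lambda}$ in odd phases and from $Q_\lambda$ in even phases. If $\theta$ is the hypothesis that is not the current estimate, then
$$\log\frac{dP_\theta}{dR}=-\psi(\lambda)t+\lambda(x_k+x_{k-2}+\cdots)-(1-\lambda)(x_{k-1}+x_{k-3}+\cdots).$$
Because $\lambda a=1-\lambda$, each difference $\lambda x_j-(1-\lambda)x_{j-1}$ is bounded above by a constant. Also $k=O(\log t)$. Hence $P_\theta(\hat\theta_{i,t}\ne\theta)\le e^{-\psi(\lambda)t+O(\log t)}$.

**Converse.** Fix $1<a'<a$, and now put $\lambda=1/(1+a')$. Let $D_0=D(Q_\lambda\|P_0)$ and $D_1=D(Q_\lambda\|P_1)$. By the symmetry of $\psi$, these two values are exchanged for $Q_{1-\lambda}$. Call $Q_\lambda$ the law *near* $0$, and $Q_{1-\lambda}$ the law *near* $1$. Set
$$E=(1-\lambda)D_0+\lambda D_1=\psi(\lambda),\qquad E'=\lambda D_0+(1-\lambda)D_1 .$$
Direct substitution gives
$$E'+(a'-1)D_0=a'E,\qquad E+(a'-1)D_1=a'E'.\tag{12}$$

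Given a protocol, we construct a law $R$ and targets $g_k\in\{0,1\}$. Let $t_k=\lceil(a')^k\rceil$, and start from a large index, with any target and with earlier signals drawn from $Q_\lambda$. Let $g_{k+1}$ be the hypothesis that agent $2$ would *not* output at time $t_{k+1}$ if $(t_k,t_{k+1}]$ contained no round. This is $\mathcal F_{t_k}$-measurable, since agent $2$ has no signals.

If $g_{k+1}\ne g_k$, draw all signals in this interval from the law near $g_{k+1}$. Otherwise draw a fraction $1-\lambda$ of them, up to rounding, from that law, and the rest from the other.

By (12) and induction, the one-step divergences up to time $t_k$ sum to $Et_k+O(k)$ relative to $P_{g_k}$. Relative to the other hypothesis they sum to $E't_k+O(k)$. For each fixed $\theta$, the process $\log(dR/dP_\theta)$ differs from its divergence sum by a martingale with bounded increments. Azuma's inequality and a change of measure therefore give, for every $\delta>0$,
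$$R(\hat\theta_{2,t_k}\ne g_k)\le o(1)+2e^{(E+\delta)t_k}e_{2,t_k}.$$

If the error exponent exceeded $E$, the right side would tend to zero for small $\delta$. By the choice of targets, $(t_{k-1},t_k]$ would then contain a round with $R$-probability tending to one. This gives $N(t_k)\ge(1-o(1))\log_{a'}t_k$, which violates the budget. So the exponent is at most $\psi(1/(1+a'))$. Letting $a'\uparrow a$ completes the proof. ∎

For comparison, sending all data on the geometric time schedule of [1] gives exponent $E^\star/a$. Concavity of $\psi$ gives $\psi(1/(1+a))\ge2E^\star/(1+a)>E^\star/a$, so that schedule is strictly suboptimal for every $a>1$. As $a\to\infty$, the optimal exponent is asymptotic to $D(P_0\|P_1)/a$. This is the expression that appears in [1] as the belief rejection rate at a source agent.

## VIII. Conclusion

We characterized, up to constant factors, the worst-case number of rounds that a network needs in order to keep its error probability close to that of a fusion center. For constant-factor accuracy, the answer is $\sqrt t$ for separable models, $t^{2/3}$ for all other models, and $t$ for fixed schedules. We also found the exact trade-off for a single symmetric source. We have not determined how the constants in Theorem 1 depend on the graph and on the placement of the informative agents. An exact formula for several sources also remains open.
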